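# Optimal Power Flow without Communication in Stand-alone DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal power flow (OPF) of a direct-current microgrid (DC-MG) is normally found by solving a conic program, centrally or by exchanging messages. This paper asks how much of it can be achieved when each bus responds only to its own voltage and knows nothing about the network. For loss minimization under uniform voltage upper bounds, nothing is given up. On every topology, the optimum is the componentwise highest feasible voltage profile, and each bus is at its voltage upper bound or at its injection upper bound. No other steady state of this rule is stable, and, given a reserve margin, the optimum can be computed in nearly linear time. For unequal costs, the rule extends to pricing power at the inverse square of the local voltage. If marginal costs lie in $[1,C]$ and the voltage band leaves enough room, its excess cost is about $C-1$ times the network loss. A lower bound shows that, as the band narrows, no droop characteristic does asymptotically better. Finally, the voltage-dependent device models for which the loss result remains true are determined exactly.

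## I. Introduction

A stand-alone DC-MG has no substation to fix its voltage or balance its power. Several sources of limited capacity must share both tasks, and the OPF problem determines how they should do so.

Gan and Low [1] proved that a second-order cone programming (SOCP) relaxation solves this problem in grid-connected DC networks. Li, Liu, Wang, Low and Mei [2] extended exactness and uniqueness to stand-alone networks with uniform voltage upper bounds. Distributed algorithms are given in [3] and [4]. These methods need either a network model or messages between buses.

The 16-bus results in [2, Table II] show a pattern that exactness does not explain. Every bus whose injection changes between the tree and mesh topologies sits at the upper bound of 1.050 p.u. This raises a question: *does the OPF of a DC-MG need any coordination at all?*

Some special cases are understood. For fixed load currents and unlimited sources, Thomson's principle [5] shows that equal source voltages minimize loss; a single-bus version is used in [6]. For constant-power loads, Matveev et al. [7] and Jeeninga, De Persis and van der Schaft [8], [9] established the existence and stability of a highest power flow solution. The closest result to ours is [8, Corollary 2.13]: this solution dissipates least among solutions with the *same* demands and source voltages. These results do not answer the question, for two reasons:

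1. OPF compares different dispatches, and the set of buses that regulate voltage is not given.
2. A source at its power limit supplies less current at a higher voltage, so raising voltages can draw more current from distant sources.

The question is answered in three steps.

- **Step 1:** *Loss Minimization.* The highest feasible voltage profile is proved to be the global optimum. A local rule reaches it, and a monotone iteration computes it.
- **Step 2:** *General Costs.* The rule is extended to an inverse-square price. Its excess cost is bounded, with an asymptotically matching lower bound for all static local rules.
- **Step 3:** *Device Models.* A necessary and sufficient condition is found for Step 1 to hold with voltage-dependent devices. The model of [2] lies on the boundary of this condition.

Characteristics like that of Step 1 are familiar from voltage margin control [10] and DC-bus signaling [11], and droop control is related to economic dispatch in [12]. To our knowledge, the optimality theorem and the two-sided bound for the nonlinear OPF problem are new.

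Section II states the model. Sections III and IV carry out Steps 1 and 2. Section V gives examples, Section VI carries out Step 3, and Section VII concludes. Proofs are collected in the Appendix.

## II. OPF Problem and Local Rules

### A. Basic Formulation

Let $(\mathcal N,\mathcal E)$ be a connected graph with $n$ buses, $m$ lines, conductances $y_{ij}>0$ and weighted Laplacian $L$. We write $i\sim j$ for adjacent buses, and a sum over $i\to j$ counts each line once. Inequalities, powers and maxima of vectors are componentwise. For voltages $V>0$, the injections and the network loss are

$$p_i(V)=V_i(LV)_i=\sum_{j\sim i}y_{ij}V_i(V_i-V_j),\qquad \ell(V)=\sum_i p_i(V)=\sum_{i\to j}y_{ij}(V_i-V_j)^2 .$$

The problem of [2] is

$$\text{OPF1:}\quad \min_V\ h(V)=\sum_i f_i(p_i(V))\quad\text{s.t.}\quad \underline p_i\le p_i(V)\le\overline p_i,\quad \underline V_i\le V_i\le\overline V_i ,$$

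where $0<\underline V_i\le \overline V_i$ and $\underline p_i\le\overline p_i$. Its optimal value is denoted by $h^*$. Loss minimization is the case $f_i(p)=p$.

Injection bounds are taken to be finite, which is harmless because voltages are bounded. A substation held at the voltage upper bound is included by setting $\underline V_i=\overline V_i$.

### B. Assumptions

The following hold throughout.

**Assumption 1.** $\overline V_i=\overline V$ and $\underline p_i\le0$ for all $i$.

**Assumption 2.** $\overline p_i<0$ for some $i$.

These are the hypotheses of [2]. Indeed, under Assumption 1, the loss is positive at every feasible point exactly when Assumption 2 holds.

Put $\underline V=\min_i\underline V_i$ and measure the voltage band by

$$\delta=\overline V^2/\underline V^2-1 .$$

For the band 0.95–1.05 p.u., $\delta\approx0.22$.

Some results use a *reserve margin* $\eta\in(0,1)$. This means that some $Z$ within the voltage bounds satisfies

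$$p_i(Z)\le\overline p_i-\eta|\overline p_i|,\qquad i\in\mathcal N. \tag{1}$$

In words, the network could carry loads larger by a fraction $\eta$ with capacities smaller by the same fraction.

### C. Local Rules

A *local rule* gives each bus a characteristic $\Gamma_i\subset(0,\overline V]\times\mathbb R$ of allowed pairs of voltage and injection. The characteristic must be nonincreasing: any two of its points satisfy $(V-V')(p-p')\le0$. It may depend on the bus's own cost and bounds and on design constants such as $\overline V$. It may not depend on the lines or on the other buses. All droop curves, including those with saturation and dead bands, are of this kind.

A *steady state* is a profile $V$ with $(V_i,p_i(V))\in\Gamma_i$ for all $i$.

The *saturation rule* requires of each bus that

$$\big(V_i<\overline V\ \text{ and }\ p_i=\overline p_i\big)\quad\text{or}\quad\big(V_i=\overline V\ \text{ and }\ \underline p_i\le p_i\le\overline p_i\big). \tag{2}$$

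Thus a source holds the voltage upper bound if it can, and runs at capacity otherwise.

## III. Exactness of the Saturation Rule

### A. Global Optimality

Define

$$\mathcal K=\{V\in(0,\overline V]^n:\ p(V)\le\overline p\}.$$

**Theorem 1.** *If $\mathcal K$ is nonempty, it has a greatest element $U$, and $U$ is a steady state of (2). OPF1 is feasible if and only if $\mathcal K\neq\emptyset$ and $U_i\ge\underline V_i$ for all $i$. In that case, $U$ is the unique feasible point of minimum loss.*

Two lemmas are needed. The first combines the convexity behind the SOCP relaxation [1] with the lattice argument of Cottle and Veinott [13].

**Lemma 1.**

1. *As a function of $V^2$, each $p_i$ is convex and positively homogeneous of degree one. At an interior point of the segment from $X^2$ to $Y^2$, equality in the convexity inequality forces $Y_j/X_j=Y_i/X_i$ for all $j\sim i$.*
2. *Let $g_i:(0,\overline V]\to\mathbb R$ be upper semicontinuous, and suppose that*
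$$\mathcal K(g)=\{V\in(0,\overline V]^n:\ p_i(V)\le g_i(V_i)\text{ for all }i\}$$
*is nonempty. Then it has a greatest element $U$. If $U_i=\overline V$, then $p_i(U)\ge0$. If $U_i<\overline V$, then $p_i(U)\ge\limsup_{t\downarrow U_i}g_i(t)$.*

The second is an identity of Picone type.

**Lemma 2.** *For $U,V>0$ and $r_i=V_i/U_i$,*

$$\sum_i\frac{p_i(V)-p_i(U)}{U_i^2}=R(V,U):=\sum_{i\to j}y_{ij}\left[(r_i-r_j)^2+(1-r_ir_j)\frac{(U_i-U_j)^2}{U_iU_j}\right]. \tag{3}$$

*In particular, $R(V,U)\ge0$ whenever $V\le U$.*

The lemmas are proved in Appendices A and B, and Theorem 1 in Appendix C.

Lemma 1 places every feasible point below $U$. Lemma 2 says that moving below $U$ cannot reduce the total injection when it is valued at the prices $\overline V^2/U_i^2$. Under rule (2), these prices exceed one only at buses that cannot inject more, so they certify optimality.

Two consequences are immediate. The loss-optimal profile does not depend on any lower bound, as long as the problem stays feasible. Moreover, adding capacity or reducing a load enlarges $\mathcal K$, so it lowers no optimal voltage.

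### B. Stability of the Optimal Solution

Rule (2) can have other steady states, even inside the voltage band (Section V-B). To see which one the network selects, give bus $i$ a capacitance $\tau_i>0$ and neglect inductances and converter lags. With $F_i(V)=\overline p_i/V_i-(LV)_i$, the voltages obey

$$\tau_i\dot V_i=\begin{cases}F_i(V),&V_i<\overline V,\\ \min\{F_i(V),0\},&V_i=\overline V.\end{cases} \tag{4}$$

The equilibria of (4) in $(0,\overline V]^n$ are exactly the steady states of (2).

**Theorem 2.** *Suppose OPF1 is feasible, and let $U$ be as in Theorem 1.*

1. *A trajectory of (4) converges to $U$ if $V(0)^2\ge(1-\lambda)X^2+\lambda U^2$ for some $X\in\mathcal K$ and $\lambda\in(0,1]$. This includes the flat start $\overline V\mathbf 1$ and every start strictly above a feasible profile.*
2. *Every equilibrium other than $U$ is unstable.*
3. *If there is a reserve margin, $U$ is asymptotically stable.*

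Appendix D gives the proof. It adapts the monotone-systems approach of [7] to buses that switch between voltage control and power control.

### C. Computation of the Optimal Solution

Theorem 1 also removes the need for a conic solver. Define

$$D=\operatorname{diag}\big(\max\{\overline p_i,0\}/\underline V^2\big),\qquad A=L+D,\qquad \varphi_i(t)=\overline p_i/t+D_{ii}t .$$

Starting from $X^{(0)}=\overline V\mathbf 1$, iterate $X^{(k+1)}=T(X^{(k)})$, where

$$T(X)=\arg\min_{V\le\overline V\mathbf 1}\ \tfrac12V^{\mathsf T}AV-\sum_i\varphi_i(X_i)V_i . \tag{5}$$

**Theorem 3.** *Suppose there is a reserve margin $\eta$, and put $\rho=\delta/(\delta+2\eta)$. On every network,*

$$0\le X_i^{(k)}-U_i\le\frac{\delta^2\,\underline V}{4\eta}\,\rho^{\,k-1}. \tag{6}$$

*Suppose also that the band is fixed, $\eta$ is given, and the conductances and nonzero $|\overline p_i|$ lie between $n^{-O(1)}$ and $n^{O(1)}$. Then, in the computational model of [14], all optimal voltages can be found to accuracy $\epsilon$, with high probability, in time*

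$$m\,\eta^{-1}\operatorname{polylog}\big(n/(\eta\epsilon)\big).$$

Appendix E gives the proof. The rate $\rho$ is independent of size, topology and conductances. For the band 0.95–1.05 p.u. and a 10% margin, $\rho<0.53$.

## IV. Local Rules for General Costs

### A. Inverse-Square Rule

For a constant $K>0$, the *inverse-square rule* is

$$p_i\in\arg\min_{\underline p_i\le q\le\overline p_i}\Big\{f_i(q)-\frac{K}{V_i^2}\,q\Big\}. \tag{7}$$

Each bus acts as a price taker at the price $K/V_i^2$. This is a local rule, because minimizers are nondecreasing in the price. For $f_i(p)=p$ and $K=\overline V^2$, it reduces to (2).

**Theorem 4.** *Let $U$ be a steady state of (7), with arbitrary costs. Every $V>0$ that satisfies the injection bounds obeys*

$$h(V)-h(U)\ge K\,R(V,U). \tag{8}$$

*Hence no such $V\le U$ is cheaper than $U$. If $U$ is feasible, then $h(U)-h^*\le\delta\,(K/\underline V^2)\,\ell(U)$.*

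Appendix F gives the proof. The excess cost is thus at most a fraction $\delta$ of the loss, valued at the highest price in the band.

**Remark 1.** No other positive differentiable price $\pi(V_i)$ always excludes cheaper profiles below a steady state. Take two buses with voltages $s,t$, costs $\pi(s)p$ and $\pi(t)p$, and wide injection bounds. This is a steady state. Lowering the first voltage must not reduce the cost, so $\pi(s)(2s-t)-\pi(t)t\le0$. The left side vanishes at $t=s$, so its $t$-derivative vanishes there. This gives $s\pi'(s)=-2\pi(s)$.

### B. Cost of Having No Communication

Fix a common voltage band, a margin $\eta\in(0,1)$, and a number $C$ with $1<C<1+\delta$. Call an instance *admissible* if:

1. every $f_i$ is convex, with all slopes in $[1,C]$;
2. condition (1) holds for some $Z$ with $\underline V\le Z_i\le\overline V/\sqrt C$.

The second requirement leaves the top of the band free for signaling prices.

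A local rule has *guarantee* $\xi\ge 0$ if, on every admissible instance, it has a feasible steady state $U$ with

$$h(U)-h^*\le\xi\,\ell(U).$$

The rule may be designed with knowledge of $C$, $\eta$ and the band.

**Theorem 5.**

1. *Rule (7) with $K=\overline V^2$ has guarantee $(C-1)(1+\delta)(1+\delta/\eta)$.*
2. *No local rule has a guarantee smaller than $(C-1)\big(\sqrt C-\sqrt{C-1}\big)$.*

Appendix G gives the proof.

For a fixed band and margin, the best guarantee is therefore $\Theta(C-1)$. As $\delta\to0$ with $\eta$ fixed, the ratio of the two bounds tends to one, uniformly in $C$. In particular, any spread of marginal costs makes exact optimality impossible for a local rule.

**Remark 2.** The lower bound concerns static characteristics. It does not cover controllers that encode messages in voltage transients, such as [15]. For $C\ge1+\delta$, Theorem 4 still applies to any feasible steady state, but we do not claim that one exists.

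## V. Case Studies

### A. The 16-bus System of [2]

The experiments of [2] minimize loss, so Theorem 1 applies to them. In Table II of the arXiv version, buses 5, 6, 10, 12 and 15 are at 1.050 p.u. in all four cases, as are the three feeders when connected. Every other bus has the same injection in the tree and mesh topologies. This is the pattern predicted by (2).

Connecting the feeders increases $\overline p$, so no voltage should fall. The table agrees at all 16 buses in both topologies.

### B. A System with Two Steady States

Take one line with $y=25$, a source with range $[0,1]$, a fixed load of $0.96$, and the band 0.95–1.05 p.u. Rule (2) has two feasible steady states.

| Source voltage | Load voltage | Source output | Loss |
|---|---|---|---|
| 1.000 | 0.960 | 1.000 | 0.040 |
| 1.050 | 1.012 | 0.996 | 0.036 |

Satisfying (2) is therefore not sufficient for optimality. By Theorem 2, the first state is unstable, and an arbitrarily small rise in both voltages leads to the second.

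## VI. Discussion on Voltage-Dependent Devices

One might expect the highest voltages to minimize loss for any reasonable devices. This is false. Fix exponents $\alpha,\beta\ge0$, and let every bus be a source or a load:

$$0\le p_i\le c_iV_i^{\alpha}\quad\text{(source)},\qquad p_i=-d_iV_i^{\beta}\quad\text{(load)}, \tag{9}$$

with $c_i,d_i\ge0$. The exponents 0, 1 and 2 correspond to constant power, constant current and constant resistance.

**Theorem 6.** *With (9) in place of the injection bounds, every feasible instance has a greatest feasible profile. This profile minimizes loss on all feasible instances if and only if*

$$\beta\le\min\{\alpha,1\}.$$

Appendix H gives the proof. Current-limited sources may therefore be combined with constant-power or constant-current loads. With the power-limited sources of [2], optimality fails on some network for every $\beta>0$.

Line limits are not treated here. If the greatest profile satisfies them, it remains optimal when they are imposed.

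## VII. Conclusions

This paper has determined how much of the OPF of a DC-MG can be achieved by static local control.

1. Under the assumptions of [2], loss minimization needs neither a network model nor communication. The saturation rule attains the global optimum and has no other stable steady state.
2. With unequal costs, no local rule is exact. The inverse-square rule has the best possible guarantee, up to a factor that tends to one for narrow bands.
3. Optimality of the highest profile depends on the devices and not on the topology. It holds precisely when the load exponent exceeds neither one nor the source exponent.

## Appendix

### A. Proof of Lemma 1

With $v=V^2$, we have $p_i=\sum_{j\sim i}y_{ij}(v_i-\sqrt{v_iv_j})$. Part 1 follows from the concavity of the geometric mean, that is, from the Cauchy–Schwarz inequality and its equality case.

For part 2, note that $p_i$ decreases strictly in each neighboring voltage. Let $X,Y\in\mathcal K(g)$ and suppose $X_i\ge Y_i$. Then

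$$p_i(\max\{X,Y\})\le p_i(X)\le g_i(X_i).$$

Hence $\mathcal K(g)$ is closed under maxima. Its coordinatewise supremum $U$ is therefore the limit of an increasing sequence in $\mathcal K(g)$. Upper semicontinuity gives $U\in\mathcal K(g)$.

If $U_i=\overline V$, no neighbor has a higher voltage, so $p_i(U)\ge0$.

Suppose $U_i<\overline V$ and $p_i(U)<\limsup_{t\downarrow U_i}g_i(t)$. Then some slight increase of $U_i$ preserves constraint $i$. It also preserves the other constraints, because their injections do not increase. This contradicts maximality. ∎

### B. Proof of Lemma 2

The contribution of line $i\to j$ to $\sum_k p_k(V)/U_k^2$ is

$$y_{ij}\Big[r_i^2+r_j^2-r_ir_j\Big(\frac{U_i}{U_j}+\frac{U_j}{U_i}\Big)\Big]=y_{ij}\Big[(r_i-r_j)^2-r_ir_j\frac{(U_i-U_j)^2}{U_iU_j}\Big].$$

Subtract the same expression at $r=\mathbf 1$ and sum over lines. ∎

### C. Proof of Theorem 1

Apply Lemma 1 with $g_i\equiv\overline p_i$. If $U_i<\overline V$, then $p_i(U)=\overline p_i$. If $U_i=\overline V$, then $\underline p_i\le0\le p_i(U)\le\overline p_i$. Thus $U$ satisfies (2) and all injection bounds. Every feasible $V$ belongs to $\mathcal K$, so $V\le U$. This proves the feasibility criterion.

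Let $V$ be feasible. For every $i$,

$$\big(\overline V^2/U_i^2-1\big)\big(p_i(V)-p_i(U)\big)\le0,$$

because either the first factor is zero, or it is positive and $p_i(U)=\overline p_i$. Summing and using (3) gives

$$\ell(V)-\ell(U)\ge\overline V^2R(V,U)\ge0 .$$

If $R(V,U)=0$, then $r$ is constant by connectivity. By Assumption 2, $U$ is not constant, so the second term in (3) forces $r=\mathbf 1$. ∎

### D. Proof of Theorem 2

A Lipschitz vector field projected on a convex polyhedron has unique absolutely continuous trajectories, which depend continuously on the initial state [16]. This applies to (4) after $1/V_i$ is truncated near zero. The comparison below keeps all trajectories considered above a fixed element of $\mathcal K$, so the truncation can be chosen to have no effect.

*Comparison.* Let $Y(t)$ solve (4). Let $W(t)\le\overline V\mathbf 1$ satisfy $\tau_i\dot W_i\le F_i(W)$ and $W(0)\le Y(0)$. Put $z=W-Y$, with positive part $z^+$. Wherever $z_i>0$, we have $Y_i<\overline V$, so $\tau_i\dot Y_i=F_i(Y)$. Since $(z^+)^{\mathsf T}Lz\ge0$,

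$$\frac{d}{dt}\,\frac12\sum_i\tau_i(z_i^+)^2\le\sum_iz_i^+\,\overline p_i\Big(\frac1{W_i}-\frac1{Y_i}\Big)\le\text{const}\cdot\|z^+\|^2 .$$

Gronwall's inequality gives $W(t)\le Y(t)$. Here $W$ may be another solution or any constant element of $\mathcal K$.

*Monotone trajectories.* Put $X_\lambda=((1-\lambda)X^2+\lambda U^2)^{1/2}$, which lies in $\mathcal K$ by Lemma 1. The trajectory from $X_\lambda$ stays above its initial state. Comparing it with its time shifts shows that it is nondecreasing. Likewise, the trajectory from $\overline V\mathbf 1$ is nonincreasing and stays above $U$.

Each of these trajectories has a limit $E$, and $E$ is an equilibrium. Indeed, $F_i(E)<0$, or $F_i(E)>0$ with $E_i<\overline V$, would eventually keep $\dot V_i$ bounded away from zero. Equilibria lie in $\mathcal K$, so the flat start converges to $U$.

*Identification of the lower limit.* Let $E\ge X_\lambda$ be an equilibrium and suppose $E\ne U$. Let $\mu\in[\lambda,1)$ be the largest number with $X_\mu\le E$. By maximality, the set

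$$\mathcal A=\{i:\ E_i=(X_\mu)_i,\ X_i<U_i\}$$

is nonempty. For $i\in\mathcal A$ we have $E_i<U_i\le\overline V$, and so

$$\overline p_i=p_i(E)\le p_i(X_\mu)\le(1-\mu)p_i(X)+\mu p_i(U)\le\overline p_i .$$

All three inequalities are equalities. For $j\sim i$, the first gives $E_j=(X_\mu)_j$, and the second gives $U_j/X_j=U_i/X_i>1$. Hence $\mathcal A=\mathcal N$ and $U=\theta X$ with $\theta>1$. The third gives $p(X)=p(U)=\overline p$. As $p(U)=\theta^2p(X)$, we obtain $\overline p=0$, contrary to Assumption 2.

Both monotone trajectories therefore converge to $U$, and so does every trajectory between them. This proves part 1.

For part 2, let $X\ne U$ be an equilibrium. The states $X_\lambda$ approach $X$ as $\lambda\downarrow0$, but their trajectories converge to $U$.

For part 3, condition (1) shows that $X=Z/\sqrt{1+\eta}$ lies in $\mathcal K$, and $X<U$ in every coordinate. Given $\epsilon>0$, choose $\lambda<1$ with $X_\lambda$ within $\epsilon$ of $U$. Trajectories starting close to $U$ stay above $X_\lambda$ and converge to $U$. They also stay below the flat-start trajectory, which is within $\epsilon$ of $U$ after some time $t_0$. On $[0,t_0]$, continuous dependence keeps them within $\epsilon$ of $U$. ∎

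### E. Proof of Theorem 3

By (1), $Z\in\mathcal K$, so $U\ge Z$ and OPF1 is feasible. The loss is positive, so some $\overline p_i$ is positive and $A$ is positive definite. We use three facts.

(a) For $t\ge\underline V$, we have $0\le\varphi_i'(t)\le|\overline p_i|/\underline V^2$.

(b) The vector $T=T(X)$ satisfies $(AT)_i\le\varphi_i(X_i)$, with equality if $T_i<\overline V$.

(c) If $(Az)_i\le0$ wherever $z_i>0$, then $z\le0$. This holds because $0\ge(z^+)^{\mathsf T}Az\ge(z^+)^{\mathsf T}Az^+$.

*Lower bound.* Let $X\ge U$. Wherever $U_i>T_i$, facts (a) and (b) give

$$(AT)_i=\varphi_i(X_i)\ge\varphi_i(U_i)\ge(AU)_i .$$

By (c), $T\ge U$.

*Contraction.* Put $w=U^2-Z^2$ and $\omega=w+2\eta\underline V^2\mathbf 1$. Then $0\le w_i\le\delta\underline V^2$, so $w\le\rho\omega$. Suppose $X\ge U$ and $X^2\le U^2+s\omega$ with $s\ge0$. We show that $T\le Y:=(U^2+sw)^{1/2}$.

Wherever $T_i>Y_i$, we have $U_i<\overline V$, so $p_i(U)=\overline p_i$. Since $(1+s)U^2=Y^2+sZ^2$, convexity and (1) give $p_i(Y)\ge\overline p_i+s\eta|\overline p_i|$. Equivalently,

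$$(AY)_i\ge\varphi_i(Y_i)+s\eta|\overline p_i|/Y_i .$$

Also,

$$X_i-Y_i\le\frac{X_i^2-Y_i^2}{2Y_i}\le\frac{s\eta\underline V^2}{Y_i}.$$

By (a) and (b), $(AT)_i\le\varphi_i(X_i)\le(AY)_i$. Fact (c) gives $T\le Y$, and hence

$$T^2\le U^2+\rho s\,\omega .$$

The starting point satisfies the hypothesis with $s=\delta/(2\eta)$. Since $\omega_i\le(\delta+2\eta)\underline V^2$ and $X_i+U_i\ge2\underline V$, induction yields (6).

*Inexact steps.* Suppose $\tilde T$ approximates $T$ within $\sigma$ in each coordinate. Take $\min\{\tilde T+\sigma\mathbf 1,\overline V\mathbf 1\}$ as the next iterate. It is at least $T$, and its square exceeds $T^2$ by at most $4\sigma\overline V$. The recursion becomes

$$s_{k+1}=\rho s_k+2\sigma\overline V/(\eta\underline V^2).$$

For a fixed band, it suffices to take $O(\eta^{-1}\log(1/(\eta\epsilon)))$ steps with $\sigma$ a small multiple of $\eta^2\epsilon$.

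*Cost of a step.* We use [14, Theorem 1.1]. For a graph Laplacian $\hat L$ and a vector $d$ with $\mathbf 1^{\mathsf T}d\ge0$, it minimizes $\frac12x^{\mathsf T}\hat Lx+d^{\mathsf T}x$ over $x\ge0$ to within a factor $1+\epsilon'$, with high probability, in time $O(m\log^8n\log(1/\epsilon'))$.

With $x=\overline V\mathbf 1-V$, problem (5) becomes the minimization of $\frac12x^{\mathsf T}Ax+d^{\mathsf T}x$ over $x\ge0$, where $d_i=\varphi_i(X_i)-\overline VD_{ii}$. Its solution $x^*$ lies in $[0,\overline V]^n$.

Add a vertex 0, joined to each bus $i$ with conductance $D_{ii}$, and set $d_0=\sum_{i\ge1}|d_i|+\overline V\operatorname{tr}D$. The augmented problem has the required form. The point $(0,x^*)$ solves it, because the derivative at vertex 0 is $d_0-\sum_iD_{ii}x_i^*\ge0$. Its optimal value is $-\frac12\|x^*\|_A^2$.

If $\hat x$ is the computed solution and $\tilde x_i=\hat x_i-\hat x_0$, the objective gap is at least $\frac12\|\tilde x-x^*\|_A^2$. Thus $\|\tilde x-x^*\|_A^2\le\epsilon'\|x^*\|_A^2$. The condition number of $A$ is $n^{O(1)}$, so $\epsilon'=\sigma^2n^{-O(1)}$ suffices. Repeating each call logarithmically many times and keeping the best result controls the total failure probability. ∎

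### F. Proof of Theorem 4

Rule (7) gives

$$f_i(p_i(V))-f_i(p_i(U))\ge\frac{K}{U_i^2}\big(p_i(V)-p_i(U)\big).$$

Summing and applying Lemma 2 proves (8). If $U$ is feasible and $r_i^2\le1+\gamma$ for all $i$, with $\gamma\ge0$, then (8) implies

$$h(U)-h(V)\le\gamma\,(K/\underline V^2)\,\ell(U). \tag{10}$$

For any feasible $V$, one may take $\gamma=\delta$. ∎

### G. Proof of Theorem 5

*Part 1: existence.* Let $I_i(t)$ be the set of minimizers in (7) at voltage $t$. It is a compact interval, and its graph is closed. Hence $g_i(t)=\max I_i(t)$ is upper semicontinuous.

For $t\le\overline V/\sqrt C$, the price is at least $C$, so $g_i(t)=\overline p_i$. Consequently,

$$0<X\le(\overline V/\sqrt C)\mathbf 1\ \text{ and }\ p(X)\le\overline p\quad\Longrightarrow\quad X\in\mathcal K(g). \tag{11}$$

In particular, $Z\in\mathcal K(g)$. Let $U\ge Z$ be the greatest element given by Lemma 1.

If $U_i<\overline V$, then $p_i(U)$ lies between $\limsup_{t\downarrow U_i}g_i(t)$ and $g_i(U_i)$, and both belong to $I_i(U_i)$. If $U_i=\overline V$, the price is one, so $\underline p_i\in I_i(\overline V)$, while $\underline p_i\le0\le p_i(U)\le g_i(\overline V)$. Thus $U$ is a feasible steady state.

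*Part 1: cost.* Let $V$ be optimal. By (10), it suffices to show that

$$V_i^2/U_i^2\le1+(C-1)(1+\delta/\eta).$$

If $C-1>\eta$, this follows from $V_i^2/U_i^2\le1+\delta$. Otherwise, put $\mu=(C-1)/(C\eta)\le1/C$ and define

$$X^2=(1/C-\mu)V^2+\mu Z^2 .$$

Then $X_i^2\le\overline V^2/C$. Convexity and homogeneity give

$$p(X)\le\overline p/C-(1-1/C)|\overline p|\le\overline p .$$

By (11), $U\ge X$. Since $V_i^2-Z_i^2\le\delta\underline V^2\le\delta U_i^2$, we obtain $U_i^2\ge V_i^2/C-\mu\delta U_i^2$. Therefore $V_i^2/U_i^2\le C(1+\mu\delta)$, which is the required bound.

*Part 2.* Normalize $\overline V=1$ and consider a rule with guarantee $\xi$. We may assume $\xi\le C-1$, since otherwise there is nothing to prove. Put $x=\xi/C$ and $s=\sqrt{1-x}\ge C^{-1/2}$.

Let buses 1 and 3 be sources with range $[0,3/(1-\eta)]$ and costs $p$ and $Cp$. Let bus 2 be a fixed load, whose constant cost is omitted. It is joined to bus 3 by a conductance $y\to\infty$. Both networks below are admissible for large $y$: take $Z_3=C^{-1/2}>\underline V$, supply the enlarged load from bus 3, and set $Z_1=Z_2$ when bus 1 is present.

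*First network.* Omit bus 1 and let the load be 1. Every feasible state has $\ell=1/(yV_2^2)$ and $p_3=1+\ell$. Taking $V_3=1$ gives a feasible state with loss $(1+o(1))/y$. The guaranteed steady state therefore satisfies $C(1-V_2^2)\le\xi+o(1)$.

Thus $\Gamma_3$ contains points with injection greater than 1 and voltage at least $s-o(1)$. The characteristic is nonincreasing and independent of $y$. Hence

$$(V_3,p_3)\in\Gamma_3\ \text{ and }\ p_3\le1\quad\Longrightarrow\quad V_3\ge s. \tag{12}$$

*Second network.* Join bus 1 to bus 2 with conductance 1, and let the load be $1/2$. In a feasible state, both sources send nonnegative currents to the load, so these currents are bounded independently of $y$. With $\Delta=V_1-V_2\ge0$,

$$V_3=V_2+o(1),\qquad p_3=\tfrac12-V_2\Delta+o(1),\qquad \ell=\Delta^2+o(1).$$

Put $\Delta_*=(C-1)/(2C)$. Since $V_1\le1$,

$$h=\tfrac C2-(C-1)V_1\Delta+C\Delta^2+o(1)\ \ge\ \tfrac C2-C\Delta_*^2+C(\Delta-\Delta_*)^2+o(1).$$

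The choice $V_1=1$, $\Delta=\Delta_*$ is feasible for large $y$, because $1-\Delta_*\ge C^{-1/2}$ and $V_2\Delta_*\le1/4$. Therefore $h^*\le C/2-C\Delta_*^2+o(1)$.

For the guaranteed steady states, pass to a subsequence along which $\Delta$ converges. In the limit, (12) gives $\Delta\le1-s$, and the guarantee gives $(\Delta-\Delta_*)^2\le x\Delta^2$. Using $1-s=x/(1+s)\le x\sqrt C/2$ and $x\le(C-1)/C$, we get

$$\frac{C-1}{2C}=\Delta_*\le(1+\sqrt x)(1-s)\le\frac x2\big(\sqrt C+\sqrt{C-1}\big).$$

Hence $\xi=Cx\ge(C-1)(\sqrt C-\sqrt{C-1})$. ∎

### H. Proof of Theorem 6

Normalize $\overline V=1$. Let $g_i(t)=c_it^\alpha$ at sources and $g_i(t)=-d_it^\beta$ at loads. By Lemma 1, the greatest element $U$ of $\mathcal K(g)$ satisfies $p_i(U)=g_i(U_i)$ where $U_i<1$, and $0\le p_i(U)\le g_i(1)$ elsewhere. It dominates every feasible point and satisfies (9), so it is the greatest feasible profile.

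*Sufficiency.* Put $\kappa=1-\beta\in[0,1]$ and

$$\psi(t)=\frac{2}{1+\kappa}\,(t^{-\kappa}-t).$$

This function is convex and nonnegative on $(0,1]$, vanishes at 1, and satisfies $2+\kappa\psi(t)/t=-\psi'(t)$. Define

$$q_i(V)=\frac{p_i(V)}{V_i^\beta}=V_i^\kappa(LV)_i,\qquad \Phi(V)=\ell(V)+\sum_i\psi(U_i)U_i^{-\kappa}q_i(V).$$

We claim that $\Phi$ is convex in the variables $z_i=V_i^{1/\theta}$, where $\theta=1/(1+\kappa)\in[\frac12,1]$. Each $q_i=\sum_{j\sim i}y_{ij}(z_i-z_i^{1-\theta}z_j^\theta)$ is convex. The Hessian of $(z_i^\theta-z_j^\theta)^2$ has nonnegative diagonal entries, and its determinant is a positive multiple of

$$\big[(2\theta-1)V_i+(1-\theta)V_j\big]\big[(2\theta-1)V_j+(1-\theta)V_i\big]-\theta^2V_iV_j .$$

This is nonnegative by Cauchy–Schwarz, which proves the claim.

By convexity of $\psi$,

$$\frac{\partial\Phi}{\partial V_i}(U)=\sum_{j\sim i}y_{ij}\big[\psi(U_i)-\psi(U_j)-\psi'(U_i)(U_i-U_j)\big]\le0 .$$

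Hence $\Phi(V)\ge\Phi(U)$ for all $0<V\le U$.

Since $\alpha\ge\beta$, each $g_i(t)/t^\beta$ is nondecreasing. A feasible $V$ therefore has $q_i(V)\le q_i(U)$ wherever $U_i<1$. At the other buses, $\psi(U_i)=0$. It follows that $\ell(V)\ge\ell(U)$.

*Necessity when $\beta>1$.* Join a source of ample capacity to a small load $d>0$ by a unit conductance. Then $V_1=V_2+dV_2^{\beta-1}$ and $\ell=d^2V_2^{2\beta-2}$. Both increase strictly with $V_2$. Lowering $V_2$ slightly from $U_2$ preserves feasibility and reduces the loss.

*Necessity when $\alpha<\beta\le1$.* Take the path 1–2–3 with $y_{12}=1$ and $y_{23}=y$. Bus 1 is a source of ample capacity, bus 2 is a load with $d_2=1+\epsilon$, and bus 3 is a source with $c_3=1$.

Consider the states in which bus 3 is at its limit, parametrized by $t=V_3$. They have $V_2=t-t^{\alpha-1}/y$. As $y\to\infty$, the functions $V_1(t)$ and $\ell(t)$ converge in $C^1$ near $t=1$ to $t+J(t)$ and $J(t)^2$, where

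$$J(t)=(1+\epsilon)t^{\beta-1}-t^{\alpha-1}.$$

For small $\epsilon>0$, we have $J(1)=\epsilon$ and $J'>0$ on a fixed interval $[t_0,1]$. The equation $t+J(t)=1$ then has a root $t_*<1$ close to 1, and $J(t_*)=1-t_*>0$. For large $y$, the function $V_1(t)$ is thus strictly increasing on $[t_0,1]$. It equals 1 at a point $t_y$, which gives a feasible state with $\ell'(t_y)>0$.

This state is $U$. Indeed, if $U_3=1$, the limit at bus 3 gives $1-U_2\le1/y$. Bus 2 then receives a current of at most $1+1/y$, whereas it needs at least $1+\epsilon$. So $U_3<1$ for $y>1/\epsilon$, and bus 3 is at its limit. Hence $U$ lies on the curve with $t\ge t_y$, and $U_1\le1$ forces $t=t_y$.

Decreasing $t$ slightly now gives a feasible state with smaller loss. ∎
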